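# The Exact Margin Exponent of Spectrally Bounded ReLU Networks on Data with a Given Covering Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolić, Giryes, Sapiro and Rodrigues showed that a deep network with spectrally normalized margin $\gamma$ generalizes from $O(\gamma^{-k})$ samples if the data have covering number $O(\rho^{-k})$. We determine how far this exponent can be lowered. For ReLU networks of any fixed depth $L\ge4$ and unrestricted width, the answer also depends on the ambient dimension $N$. The optimal exponent is
$$k\,(1-3^{-N/k})$$
when $k$ divides $N$, and it is linear in $N$ between these values. The exponent $k$ can therefore be improved in every dimension and for every distribution, but the possible gain is exponentially small in $N/k$. The lower bound is an explicit four-layer construction. The upper bound follows from a volume inequality for the regions on which the network's Jacobian matrix is nearly constant.

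## I. Introduction

Deep neural networks (DNNs) often have more parameters than training samples. This motivates bounds on the generalization error (GE) that do not involve the width.

The work in [1] derives such a bound from algorithmic robustness [2]. Suppose that the data can be covered by $(C_M/\rho)^k$ balls of radius $\rho$. If the score of every training sample is at least $\gamma$ times the product of the spectral norms of the weight matrices, then $m$ samples give a GE of order $\sqrt{\gamma^{-k}/m}$. The proof uses the spectral norms only to bound the Lipschitz constant, and $k$ is also the exponent for general Lipschitz classifiers [3].

Later bounds remove the assumption on the data by controlling further matrix norms [4], [5]. Spectral norms alone do not suffice in unbounded dimension, even with one hidden layer [6]. The bound in [7] needs only one additional Frobenius norm, but it again treats the later layers as an arbitrary Lipschitz map. Sharp entropy estimates are known for one hidden layer [8].

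Another line of work asks how much of the Lipschitz class these networks can reach. They cannot represent $|x|$ exactly [9], [10]. With unbounded depth, however, they approximate every 1-Lipschitz function [11], [12], so the exponent $k$ is then optimal. Depth bounds for such networks are studied in [13]. We know of no published result that determines the exponent under the hypothesis of [1] at a fixed depth $L\ge3$.

### A. Contributions

For integers $1\le k\le N$, write $N=nk+p$ with $0\le p<k$, and set
$$\alpha(k,N)=k-\frac{3k-2p}{3^{\,n+1}}.\tag{1}$$

- We construct $k$-dimensional manifolds in $\mathbb R^N$, with $C_M=1$, on which four-layer networks shatter $\Omega(\gamma^{-\alpha})$ points.
- We prove that networks of fixed depth and any width shatter at most $\gamma^{-\alpha-o(1)}$ points of any set that satisfies the covering hypothesis. No smoothness or density is assumed.
- We deduce that the worst-case GE is $\gamma^{-\alpha+o(1)}/m$, up to a factor $\ln^2m$.

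Several tools have precedents. Our regions are soft versions of Macbeath regions, and Lemma 2 adapts their engulfing property [14]. Lemma 3 refines the vertex counting of Chazelle and Welzl [15]. The last two layers of our construction adapt the shattering of orthogonal vectors in [6]. The number 3 in (1) reflects the threshold in the theorem of Bourdaud and Meyer [16], by which truncation is bounded on the Sobolev space $H^s$ for $s<3/2$. We do not use that theorem.

### B. Paper organization

Section II sets up the problem. Section III develops the volume inequality, and Section IV gives the generalization bounds. Section V discusses their scope and Section VI concludes. All proofs are in the Appendix.

### C. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The operations $|\cdot|$ and $[\cdot]_+=\max(\cdot,0)$ act coordinatewise. The closed unit ball of $\mathbb R^N$ is $B$, and $\mathcal N(\mathcal X;\rho)$ is the Euclidean covering number. Positive constants $c,C$ may change from line to line. They depend only on $N$, and on $\eta$ where that parameter occurs.

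We use John's theorem: every origin-symmetric convex body $K\subset\mathbb R^N$ satisfies $E\subseteq K\subseteq\sqrt N E$ for some centered ellipsoid $E$.

## II. Problem Statement

### A. The DNN Classifier

A ReLU network of depth $L\ge2$ is given by
$$u^1(x)=W_1x+b_1,\qquad u^{l+1}(x)=W_{l+1}[u^l(x)]_++b_{l+1},\qquad f=u^L.$$
Widths and biases are arbitrary. Let $\mathcal F_L$ be the class of scalar networks with $\prod_l\|W_l\|\le1$. By homogeneity we may assume that $\|W_l\|\le1$ for every $l$.

Labels are $y\in\{\pm1\}$. A network has *margin $\gamma$* on a training set if $y_if(x_i)\ge\gamma$ for all $i$. For two classes and a linear last layer, this is the margin bound $\gamma_3$ of [1, Theorem 4] up to a factor 2. Such a network has no training error, so $\mathrm{GE}(f)=P(\operatorname{sign}f(x)\ne y)$.

### B. The Data and the GE

The only property of the input space $\mathcal X\subset\mathbb R^N$ used in [1, Corollary 3] is
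$$\mathcal N(\mathcal X;\rho)\le(C_M/\rho)^k,\qquad 0<\rho\le1.\tag{2}$$
It is also our only assumption.

A finite set $Z$ is *$\gamma$-shattered* if there are thresholds $(t_x)_{x\in Z}$ such that every $y\in\{\pm1\}^Z$ has a network $f_y\in\mathcal F_L$ with $y_x(f_y(x)-t_x)\ge\gamma$ for all $x\in Z$. Let $\mathrm{fat}_L(\mathcal X,\gamma)$ be the largest size of such a set in $\mathcal X$.

We use the following margin bound [17], [18]. For $m\ge2$ independent samples, with probability at least $1-\delta$, every $f\in\mathcal F_L$ with margin $\gamma$ satisfies
$$\mathrm{GE}(f)\le C\,\frac{(1+\mathrm{fat}_L(\mathcal X,\gamma/16))\ln^2m+\ln(1/\delta)}{m}.\tag{3}$$

## III. Regions of Approximate Linearity

In this section the output may be a vector, and $\|W_l\|\le1$ for all $l$. Let $D^l(x)$ be the diagonal 0–1 matrix that marks the positive entries of $u^l(x)$. Define the Jacobian matrices at every $x$ by
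$$J^1(x)=W_1,\qquad J^{l+1}(x)=W_{l+1}D^l(x)J^l(x).$$
For $l<L$, put
$$\psi^l_x(v)=\big\|\,[\,|J^l(x)v|-|u^l(x)|\,]_+\big\|.$$
This measures how far a step $\pm v$ pushes the linearized neurons of layer $l$ past zero. The function $\psi_x^l$ is convex and even, and $0\le\psi^l_x(v)\le\|v\|$. In particular, $\psi_x^l(tv)\le t\,\psi_x^l(v)$ for $0\le t\le1$.

These functions control the change in both the network and its Jacobian matrix.

**Lemma 1.** *Let $l\le L$ and $z=x+v$. Suppose that $\psi^j_x(2v)\le\tau$ and $\psi^j_x(w)\le\tau$ for all $j<l$. Then*
$$\|u^l(z)-u^l(x)-J^l(x)v\|\le L\tau,\qquad\|(J^l(z)-J^l(x))w\|\le L^2\tau.\tag{4}$$
*Consequently, for $l<L$,*
$$\psi^l_z(w)\le\big\|\,[\,|J^l(x)w|-|u^l(x)+J^l(x)v|\,]_+\big\|+2L^2\tau.\tag{5}$$

*Proof:* See Appendix A.

**Definition 1.** For tolerances $0<\tau_1\le\dots\le\tau_{L-1}$, the *region of approximate linearity* at $x$ is the symmetric convex set
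$$P_x=\{v:\psi^l_x(v)\le\tau_l\text{ for all }l<L\}.$$
We write $P_x(\tau)$ when all tolerances equal $\tau$.

The regions may be very elongated, but nearby regions have comparable shapes.

**Lemma 2.** *Let $\kappa=6L^2$. If $z-x\in P_x/(2\kappa)$, then $P_x/\kappa\subseteq P_z\subseteq\kappa P_x$. The same holds if all regions are intersected with a fixed ball centered at the origin.*

*Proof:* See Appendix B.

We next show that the regions cannot be small in many places. We begin with one layer.

**Lemma 3.** *Let $\mathcal A$ be a finite family of affine functions on $\mathbb R^N$ with $\sum_{a\in\mathcal A}\|\nabla a\|^2\le1$, and let $0<\varepsilon\le1/4$. Put*
$$M_v=\Big\{w\in\varepsilon^{2/3}B:\ \sum_{a\in\mathcal A}\big[\,|\langle\nabla a,w\rangle|-|a(v)|\,\big]_+^2\le\varepsilon^2\Big\}.$$
*Then $\int_B\operatorname{vol}(M_v)^{-3}\,dv\le C\varepsilon^{-2N}\ln^N(1/\varepsilon)$.*

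*Proof:* See Appendix C.

Inside one region, the neurons of all layers are nearly affine. Lemma 3 can therefore be applied scale by scale to the whole network.

**Theorem 1.** *For $0<\eta\le1$, $0<\tau\le r$ and $x_0\in\mathbb R^N$,*
$$\int_{x_0+rB}\operatorname{vol}\big(P_x(\tau)\cap(\tau^2r)^{1/3}B\big)^{-3}\,dx\le L^{CL}\,\tau^{-2N}(r/\tau)^\eta.\tag{6}$$

*Proof:* See Appendix D.

## IV. The Optimal Generalization Error

Write $\alpha=\alpha(k,N)$. We first describe where (1) comes from.

Suppose that a coordinate takes $q$ values at spacing $\rho$. A layer of spectral norm one can turn these values into orthogonal vectors of length about $\rho/\sqrt q$. At margin $\gamma$, this permits $\rho=\gamma^{1-s}$ and $q=\gamma^{-2s}$. The coordinate then occupies the scales from $\gamma^{1-3s}$ down to $\gamma^{1-s}$.

Condition (2) leaves room for $k$ coordinates at each scale. We give the first $k$ coordinates $s=1/3$, the next $k$ coordinates $s=1/9$, and so on. Each block begins at the scale where the previous one ends.

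**Theorem 2.** *Let $L\ge4$ and $0<\gamma<1/(N2^{N+5})$. There is a product $\mathcal X\subset B$ of $k$ simple polygonal arcs that satisfies (2) with $C_M=1$ and contains at least*
$$2^{-N}\,(N2^{N+5}\gamma)^{-\alpha}$$
*points that are $\gamma$-shattered with zero thresholds.*

*Proof:* See Appendix E.

No other set gives a larger exponent, at any fixed depth.

**Theorem 3.** *If $\mathcal X\subset\mathbb R^N$ satisfies (2), then for all $L\ge2$ and $\gamma,\eta\in(0,1]$,*
$$\mathrm{fat}_L(\mathcal X,\gamma)\le C_M^k\,L^{CL}\,\gamma^{-\alpha-\eta}.$$

*Proof:* See Appendix F.

**Corollary 1.** *Let $L\ge4$, $m\ge2$ and $\gamma,\eta\in(0,1]$.*

1. *Let $\mathcal X$ satisfy (2). For every distribution on $\mathcal X\times\{\pm1\}$, with probability at least $1-\delta$, every $f\in\mathcal F_L$ with margin $\gamma$ has*
$$\mathrm{GE}(f)\le\frac{C_M^kL^{CL}\gamma^{-\alpha-\eta}\ln^2m+C\ln(1/\delta)}{m}.$$
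2. *For $\gamma\le c$, there are a set $\mathcal X$ with $C_M=1$ and a distribution on $\mathcal X\times\{\pm1\}$ such that, with probability at least $3/4$, some $f\in\mathcal F_L$ with margin $\gamma$ has*
$$\mathrm{GE}(f)\ge c\min\{1,\gamma^{-\alpha}/m\}.$$
3. *On the same set, every learning algorithm has expected error at least $c\min\{1,\gamma^{-\alpha}/m\}$ for some distribution that a network in $\mathcal F_L$ separates with margin $\gamma$.*

*Proof:* See Appendix G.

**Remark 1.** A small ambient dimension already makes the sample size in [1] nearly necessary. Fix $k$ and take $N=k\lceil\log_3\ln(1/\gamma)\rceil$. Theorem 2 then gives $\gamma^{-k}/\operatorname{polylog}(1/\gamma)$ shattered points at depth four. Hence no exponent below $k$ is valid in all ambient dimensions.

**Remark 2.** The factor $L^{CL}$ is $\gamma^{-o(1)}$ whenever $L\ln L=o(\ln(1/\gamma))$. The exponent is therefore $\alpha$ throughout this range of depths $L\ge4$.

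## V. Discussion

### A. Beyond the Covering Number

The analysis in [1] treats low-rank mixtures, sparse signals and manifolds alike, through their covering numbers. These models can have different sample complexities.

A network restricted to a $k$-dimensional affine subspace is a network on $\mathbb R^k$ with the same norm bounds. On a bounded subset of finitely many such subspaces, Theorem 3 therefore gives the exponent $2k/3$ for every $N$. The manifolds of Theorem 2 obey the same covering bound, but have exponent $8k/9$ in $\mathbb R^{2k}$ and $26k/27$ in $\mathbb R^{3k}$. These manifolds depend on $\gamma$ and have no curvature bound.

### B. Beyond the ReLU

Theorem 3 extends to the sigmoid and the hyperbolic tangent. Each of these satisfies
$$\sigma(t)=\sigma(-\infty)+\int[t-b]_+\,\sigma''(b)\,db,\qquad\int|\sigma''|\le2.$$
It is thus a locally uniform limit of functions $c_0+\sum_jc_j[t-b_j]_+$ with $\sum_{j\ge1}|c_j|\le2$. Such a function is a ReLU layer with incoming weights $\sqrt{|c_j|}$ and outgoing weights $\pm\sqrt{|c_j|}$. This substitution multiplies the norm product by at most $2^{L-1}$, which the factor $L^{CL}$ absorbs.

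## VI. Conclusion

Under the covering hypothesis of [1], the optimal margin exponent for spectrally bounded ReLU networks of fixed depth $L\ge4$ is given by (1). It is always smaller than $k$, and the gap shrinks by a factor of three with every $k$ additional ambient dimensions. We leave open the exact exponents at depths two and three, and whether the factor $\gamma^{-\eta}$ can be replaced by a power of $\ln(1/\gamma)$.

## Appendix

### A. Proof of Lemma 1

Put $R^j=u^j(z)-u^j(x)-J^j(x)v$, so that $R^1=0$. For real numbers $a,h$,
$$\big|[a+h]_+-[a]_+-\mathbf 1_{a>0}\,h\big|\le[\,|h|-|a|\,]_+.$$
Since the ReLU is 1-Lipschitz, $\|R^{j+1}\|\le\|R^j\|+\psi^j_x(v)$. As $\psi_x^j(v)\le\tau/2$ for $j<l$, we obtain $\|R^j\|\le(j-1)\tau/2$ for $j\le l$.

Now fix $j<l$, and abbreviate $u=u^j(x)$ and $J=J^j(x)$. On a coordinate where $D^j(z)$ and $D^j(x)$ differ,
$$|u|\le|u^j(z)-u|\le|Jv|+|R^j|.$$
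Doubling and subtracting $|u|$ gives $|u|\le[\,2|Jv|-|u|\,]_++2|R^j|$. Also $|Jw|\le[\,|Jw|-|u|\,]_++|u|$. Therefore
$$\|(D^j(z)-D^j(x))Jw\|\le\psi^j_x(w)+\psi^j_x(2v)+2\|R^j\|\le(j+1)\tau.$$
We have
$$J^{j+1}(z)-J^{j+1}(x)=W_{j+1}\big(D^j(z)(J^j(z)-J)+(D^j(z)-D^j(x))J\big).$$
By induction, $\|(J^l(z)-J^l(x))w\|\le\sum_{j<l}(j+1)\tau\le L^2\tau$. This proves (4).

Inequality (5) follows because $[\,|a|-|b|\,]_+$ is 1-Lipschitz in each argument. ∎

### B. Proof of Lemma 2

Let $v,w\in P_x/2$ and $z=x+v$. With $u=u^l(x)$ and $J=J^l(x)$,
$$[\,|Jw|-|u+Jv|\,]_+\le\tfrac12[\,2|Jw|-|u|\,]_++\tfrac12[\,2|Jv|-|u|\,]_+.$$
The tolerances are nondecreasing, so (5) applies with $\tau=\tau_l$. It gives $\psi^l_z(w)\le3L^2\tau_l$. Thus $P_x/\kappa\subseteq P_z$ whenever $z-x\in P_x/2$.

If $z-x\in P_x/(2\kappa)$, this inclusion shows that $x-z\in P_z/2$. Exchanging $x$ and $z$ gives $P_z/\kappa\subseteq P_x$. Both inclusions survive intersection with a centered ball, since $\kappa\ge1$. ∎

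### C. Proof of Lemma 3

*Step 1: removing the ball constraint.* Discard the constant functions. Put $\rho=\varepsilon^{2/3}$, and add to $\mathcal A$ the functions $v\mapsto\sqrt\rho\,(v_j-i\rho)$ for $j\le N$ and integers $|i|\le1/\rho$. Now $\sum_a\|\nabla a\|^2\le4N$. For the enlarged family, define
$$F_v(w)=\sum_a\big[\,|\langle\nabla a,w\rangle|-|a(v)|\,\big]_+^2,\qquad Q_v=\{w:F_v(w)\le\varepsilon^2\}.$$
For $v\in B$ and each $j$, one of the added functions in coordinate $j$ has $|a(v)|\le\rho^{3/2}=\varepsilon$. Hence $|w_j|\le2\rho$ on $Q_v$. It follows that
$$\frac{\varepsilon}{2\sqrt N}B\subseteq Q_v\subseteq2\sqrt N\,M_v\subseteq2\sqrt N\,B.\tag{7}$$
It suffices to bound $\int_B\operatorname{vol}(Q_v)^{-3}dv$.

*Step 2: a small region has many vertices nearby.* Let $h_v(a)=\max_{w\in Q_v}|\langle\nabla a,w\rangle|$. For $\mathbf a=(a_1,\dots,a_N)\in\mathcal A^N$, put $\Delta(\mathbf a)=|\det(\nabla a_1,\dots,\nabla a_N)|$. Call $\mathbf a$ *admissible at $v$* if
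$$|a_i(v)|\le\sqrt N\,h_v(a_i)\ \text{ for all }i,\qquad\prod_ih_v(a_i)\le C_0\,\Delta(\mathbf a)\operatorname{vol}(Q_v),\tag{8}$$
where $C_0$ is a sufficiently large constant. We claim that
$$\sum_{\mathbf a\text{ admissible at }v}\Delta(\mathbf a)^2\operatorname{vol}(Q_v)^2\ge c\,\varepsilon^{2N}.\tag{9}$$
Both (8) and (9) are invariant under linear changes of coordinates. To prove (9), we may therefore assume that $B\subseteq Q_v\subseteq\sqrt NB$.

Fix a unit vector $\xi$. Then $F_v(\sqrt N\xi)\ge\varepsilon^2$. Hence the functions with $|a(v)|\le\sqrt N|\langle\nabla a,\xi\rangle|$ satisfy $\sum\langle\nabla a,\xi\rangle^2\ge\varepsilon^2/N$.

From these functions, remove those with $\|\nabla a\|>S|\langle\nabla a,\xi\rangle|$, where $S^2=8N^3$. A removed function has $|a(v)|\le\|\nabla a\|/(2\sqrt N)$. For some basis vector $e_j$, it therefore has
$$|\langle\nabla a,e_j\rangle|-|a(v)|\ge\|\nabla a\|/(2\sqrt N).$$
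Consequently,
$$\sum_{\text{removed}}\langle\nabla a,\xi\rangle^2\le\frac1{S^2}\sum_{\text{removed}}\|\nabla a\|^2\le\frac{4N}{S^2}\sum_jF_v(e_j)\le\frac{\varepsilon^2}{2N}.$$
The remaining family $\mathcal A(\xi)$ thus satisfies $\sum\langle\nabla a,\xi\rangle^2\ge\varepsilon^2/(2N)$.

Build tuples one entry at a time. Given $a_1,\dots,a_{i-1}$, fix a unit vector $\xi_i$ orthogonal to their gradients, and let $a_i$ range over $\mathcal A(\xi_i)$. By Gram–Schmidt, $\Delta(\mathbf a)\ge\prod_i|\langle\nabla a_i,\xi_i\rangle|$. Every such tuple is admissible, because
$$\|\nabla a_i\|\le h_v(a_i)\le\sqrt N\,S\,|\langle\nabla a_i,\xi_i\rangle|.$$
Summing over $a_N$, then $a_{N-1}$, and so on, gives $\sum\Delta(\mathbf a)^2\ge(\varepsilon^2/(2N))^N$. This proves (9).

*Step 3: each tuple is counted few times.* Return to the original coordinates. By (9),
$$\int_B\frac{dv}{\operatorname{vol}(Q_v)^3}\le C\varepsilon^{-2N}\sum_{\mathbf a}\Delta(\mathbf a)^2\int_B\frac{\mathbf 1\{\mathbf a\text{ admissible at }v\}}{\operatorname{vol}(Q_v)}\,dv.$$
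Fix $\mathbf a$ with $\Delta(\mathbf a)>0$. Classify $v$ by the powers of two $t_i$ with $t_i\le h_v(a_i)<2t_i$. By (7), there are at most $C\ln^N(1/\varepsilon)$ classes.

Within one class, the first condition in (8) confines $v$ to a parallelepiped of volume $C\prod_it_i/\Delta(\mathbf a)$. The second condition bounds the integrand by $C_0\Delta(\mathbf a)/\prod_it_i$. Each class therefore contributes at most $C$ to the inner integral.

Finally, Hadamard's inequality gives $\sum_{\mathbf a}\Delta(\mathbf a)^2\le(4N)^N$. ∎

### D. Proof of Theorem 1

Replacing every $u^l(x)$ by $u^l(x_0+rx)/r$ changes only the biases. This reduces (6) to the case $x_0=0$ and $r=1$.

Fix $\varepsilon\in(0,1/4]$, to be chosen later, and put $\theta=\varepsilon/(4L^2)$. For $i\ge0$, let $K^i_x$ be the intersection of $\varepsilon^{2i/3}B$ with the region at $x$ for the tolerances
$$\tau_l=\theta^{L-1-l}\varepsilon^i.$$
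Then $K^i_x\supseteq\theta^L\varepsilon^iB$. Define
$$I_i=\int_{(1+2^{-i})B}\operatorname{vol}(K^i_x)^{-3}\,dx.$$
In Steps 1 and 2, the constants $C$ depend only on $N$.

*Step 1: one region.* Fix $x$ and $i$, and put $K=K^i_x$. We show that
$$\int_{x+K/2}\operatorname{vol}(K^{i+1}_z)^{-3}\,dz\le L^C\varepsilon^{-2N}\ln^N(1/\varepsilon)\,\operatorname{vol}(K)^{-2}.\tag{10}$$
Both sides scale in the same way under linear maps. We may therefore use coordinates in which $N^{-1/2}B\subseteq K\subseteq B$.

For each hidden layer $l$, take the coordinates of $v\mapsto(u^l(x)+J^l(x)v)/\tau_l$. Together these affine functions satisfy
$$\sum_a\big[\,|\langle\nabla a,w\rangle|-|a(0)|\,\big]_+^2\le L\qquad(w\in K).\tag{11}$$
Let $h(a)=\max_{w\in K}|\langle\nabla a,w\rangle|$, and retain the functions with $|a(0)|\le\frac34h(a)$. Every other function satisfies
$$|\langle\nabla a,w\rangle|\le|a(v)|\qquad(v\in K/2,\ w\in K/4).\tag{12}$$

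Cover $K$ by at most $17^N$ translates of $K/8$ with centers in $K$. For each retained $a$, some center $w$ has $|\langle\nabla a,w\rangle|-|a(0)|\ge h(a)/8$. Summing (11) over the centers gives
$$\sum_{\text{retained}}\|\nabla a\|^2\le N\sum_{\text{retained}}h(a)^2\le64\cdot17^NNL=:\Lambda^2.$$
Let $M_v$ be the sets of Lemma 3 for the retained functions divided by $\Lambda$.

Take $v\in K/2$ and $w\in M_v/(2\Lambda)$. Then $w\in\varepsilon^{2/3}K/4$, so $w$ meets the ball constraint in the definition of $K^{i+1}_{x+v}$. By convexity and (12), the first term on the right of (5) is at most $\varepsilon\tau_l/2$.

The tolerances of the layers before $l$ are at most $\theta\tau_l$. Hence (5) applies with $\tau=\theta\tau_l$ and gives
$$\psi^l_{x+v}(w)\le\varepsilon\tau_l/2+2L^2\theta\tau_l=\varepsilon\tau_l.$$
Thus $M_v/(2\Lambda)\subseteq K^{i+1}_{x+v}$, and Lemma 3 yields (10).

*Step 2: one scale.* Write $K_x=K_x^i$ and $\lambda=4\kappa^2$. Choose a maximal set $V\subset(1+2^{-i-1})B$ for which the sets $x+K_x/\lambda$, $x\in V$, are disjoint. There are finitely many of these sets, and they lie in $(1+2^{-i})B$.

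For any $z\in(1+2^{-i-1})B$, the set $z+K_z/\lambda$ meets $x+K_x/\lambda$ for some $x\in V$. Applying Lemma 2 twice, through a common point, gives $K_z\subseteq\kappa^2K_x$. Hence $z\in x+K_x/2$, so the sets $x+K_x/2$ cover the domain of $I_{i+1}$.

Lemma 2 also gives
$$\operatorname{vol}(K_x)^{-2}\le\lambda^N\kappa^{3N}\int_{x+K_x/\lambda}\operatorname{vol}(K_z)^{-3}\,dz.$$
Summing (10) over $V$, we obtain
$$I_{i+1}\le L^C\ln^N(1/\varepsilon)\,\varepsilon^{-2N}I_i.$$

*Step 3: iteration.* Choose $\varepsilon=L^{-C_1}$, with $C_1=C_1(N,\eta)$ so large that $L^C\ln^N(1/\varepsilon)\le\varepsilon^{-\eta}$. Since $I_0\le C\theta^{-3NL}$, we get $I_i\le L^{CL}\varepsilon^{-i(2N+\eta)}$.

Finally, choose $i$ with $\varepsilon\tau<\varepsilon^i\le\tau$. Then $K^i_x\subseteq P_x(\tau)\cap\tau^{2/3}B$, and (6) follows. ∎

### E. Proof of Theorem 2

*The set.* Put $t=N2^{N+5}\gamma$, $\rho_i=t^{1-3^{-i}}$ and $q_i=\lfloor\rho_{i-1}/\rho_i\rfloor$. Then $\rho_0=1$ and
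$$\rho_i/\sqrt{q_i}\ge t,\qquad 2^{-i}/\rho_i\le q_1\cdots q_i\le1/\rho_i.$$
Consider the grid
$$G_d=\prod_{i=1}^d\{0,\rho_i,\dots,(q_i-1)\rho_i\}\subset\mathbb R^d.$$
Traverse it back and forth, with the last coordinate changing fastest. Coordinate $i$ changes fewer than $q_1\cdots q_i$ times, by $\rho_i$ each time. Thus $G_d$ lies on a simple polygonal arc of length at most $d$.

Take $p$ such arcs with $d=n+1$ and $k-p$ with $d=n$. Let $\mathcal X\subset\mathbb R^N$ be their product, scaled by $1/N$. Let $Z\subset\mathcal X$ be the scaled product of the grids.

The set $\mathcal X$ contains the origin and is the image of $[0,1]^k$ under a map that is 1-Lipschitz from $\ell_\infty$ to $\ell_2$. Hence $\mathcal X\subset B$, and $\mathcal N(\mathcal X;\rho)\le\lceil1/(2\rho)\rceil^k\le\rho^{-k}$ for $\rho\le1$. Moreover, $|Z|\ge2^{-N}t^{-\alpha}$, because
$$p(1-3^{-n-1})+(k-p)(1-3^{-n})=\alpha.$$

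*The first layer.* Suppose that coordinate $x_i$ takes the values $0,\rho,\dots,(q-1)\rho$ on $Z$. Give it the neurons
$$(q+2)^{-1/2}[x_i-j\rho]_+,\qquad j=-1,\dots,q.$$
The resulting matrix $W_1$ has orthonormal columns.

Taking second differences in $j$ and dividing by 4 is a linear map of norm at most one. At $x_i=j_i\rho$, it produces the basis vector $e_{j_i}$ multiplied by
$$\frac{\rho}{4\sqrt{q+2}}\ge\frac{t}{8N}=:\beta.$$
So a linear contraction maps the first hidden layer at $x\in Z$ to $\beta(e_{j_1},\dots,e_{j_N})$.

*The second layer.* Let $\Omega$ be the set of all sign arrays $\omega=(\omega_{i,j})$, with one sign for each value $j$ of each coordinate $i$. The matrix with rows $|\Omega|^{-1/2}\omega$ has orthonormal columns. Let $W_2$ be its product with the contraction above. With a common bias, neuron $\omega$ outputs
$$\beta|\Omega|^{-1/2}\Big[\sum_i\omega_{i,j_i}-(N-1)\Big]_+=\beta\,2^{-N}|\Omega|^{-1/2}\prod_i(1+\omega_{i,j_i}).$$
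The only term of degree $N$ in this product is the Walsh character $\chi_x(\omega)=\prod_i\omega_{i,j_i}$. Distinct points of $Z$ have distinct characters.

*The last two layers.* Given labels $y$, let $W_3$ be the orthogonal projection onto the span of $\{\chi_x:y_x=1\}$. Its output at $x$ is $\beta2^{-N}|\Omega|^{-1/2}\chi_x$ if $y_x=1$, and zero otherwise.

Apply the ReLU, and then the unit row vector $|\Omega|^{-1/2}(1,\dots,1)$. Since $\chi_x$ is balanced, the result is $\beta2^{-N-1}$ or zero, respectively. Subtracting $\beta2^{-N-2}=\gamma$ gives $f(x)=\gamma y_x$ on $Z$.

For $L>4$, insert identity layers after a ReLU. ∎

### F. Proof of Theorem 3

Let $Z\subseteq\mathcal X$ be $\gamma$-shattered by networks $f_y$. Combine them into one vector-valued network,
$$\Phi=2^{-|Z|/2}(f_y)_{y\in\{\pm1\}^Z}.$$
To do so, stack the first matrices, multiply the stack and all biases by $2^{-|Z|/2}$, and make the later matrices block diagonal. All spectral norms remain at most one. Let $P_x=P_x(\tau)$ be the regions of $\Phi$, where $\tau=2^{-N-2}\gamma/L$.

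*Step 1: bounded overlap.* We claim that no point $z$ lies in $N+2$ of the sets $x+P_x/(2\kappa)$, $x\in Z$.

Suppose otherwise. The $N+2$ centers have an affine dependence $\sum c_x=0$, $\sum c_xx=0$, with $\sum|c_x|=1$. By Lemma 2, each center satisfies $x-z\in P_z/2$. Applying (4) at $z$ gives
$$\Big\|\sum c_x\Phi(x)\Big\|\le L\tau=2^{-N-2}\gamma.$$
After changing the sign of $(c_x)$ if necessary, we have $\sum c_xt_x\ge0$. At least a fraction $2^{-N-2}$ of the labelings agree with the signs of $(c_x)$. Each of them has $\sum c_xf_y(x)\ge\gamma$. Thus $\|\sum c_x\Phi(x)\|\ge2^{-(N+2)/2}\gamma$, a contradiction.

*Step 2: a common shape.* Each $P_x$ contains $\tau B$. Apply John's theorem to $P_x\cap B$ and round the semi-axes. This gives powers of two $\tau\le\rho_1\le\dots\le\rho_N\le1$ with
$$c\prod_i\min(\rho_i,r)\le\operatorname{vol}(P_x\cap rB)\le C\prod_i\min(\rho_i,r),\qquad0<r\le2.\tag{13}$$
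Some subset $Z'\subseteq Z$ with $|Z'|\ge c|Z|/\ln^N(1/\tau)$ has the same numbers $\rho_1,\dots,\rho_N$ at all its points. The directions of the axes may vary.

*Step 3: counting in a ball.* Fix $r\in[\tau,1]$ and a ball $x_0+rB$. For each $x\in Z'$ in this ball, consider the set $x+(P_x\cap rB)/(2\kappa)$.

These sets lie in $x_0+2rB$ and cover no point more than $N+1$ times. Each has volume at least $L^{-C}\prod_i\min(\rho_i,r)$. At every point $z$ of such a set, Lemma 2 and (13) give
$$\operatorname{vol}\big(P_z\cap(2\tau^2r)^{1/3}B\big)^3\le L^C\prod_i\min(\rho_i^3,\tau^2r).$$
Theorem 1, with radius $2r$, therefore bounds the number of these sets. Summing over a cover of $\mathcal X$ from (2), we obtain
$$|Z'|\le C_M^kL^{CL}\tau^{-\eta}\,r^{-k}\prod_{i=1}^N\frac{\min(\rho_i^3,\tau^2r)}{\tau^2\min(\rho_i,r)}.\tag{14}$$
The $i$-th factor equals $\min\{(\rho_i/\tau)^2,\,r/\rho_i\}$ if $\rho_i\le r$, and it equals one if $\rho_i\ge r$.

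*Step 4: choosing the radius.* Put $\rho_i=1$ for $i>N$. Write $\rho_i=\tau^{1-s_i}$ and $T_j=s_1+\dots+s_j$, with $T_0=0$.

For $0\le j\le N$, take $r=\rho_{j+k}$ in (14). Bound the first $j$ factors by $(\rho_i/\tau)^2$, the next $k$ by $r/\rho_i$, and the rest by one. If $j+k>N$, then $r=1$ and the added factors $r/\rho_i$ equal one. The powers of $r$ cancel. Choosing the best $j$ gives
$$|Z'|\le C_M^kL^{CL}\,\tau^{-(k-g)-\eta},\qquad g=\max_{0\le j\le N}(T_{j+k}-3T_j).$$

It remains to bound $g$ from below. Iterating $T_{j+k}\le3T_j+g$ over $j=0,k,\dots,nk$ yields
$$T_N+k-p=T_{(n+1)k}\le\tfrac12(3^{n+1}-1)\,g.$$
The choice $j=N$ yields $k-2T_N\le g$. Adding twice the first inequality to the second gives $3k-2p\le3^{n+1}g$. Hence $k-g\le\alpha$.

Finally, absorb $\ln^N(1/\tau)$ into a second factor $\tau^{-\eta}$, replace $\eta$ by $\eta/2$, and substitute the value of $\tau$. ∎

### G. Proof of Corollary 1

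Part 1 follows from (3) and Theorem 3.

For the other parts we use the standard distribution of [19]. Take $Z$ from Theorem 2, with $\gamma$ small enough that $|Z|\ge2$. Put $d=\min(|Z|-1,8m)$. Give mass $1/(8m)$ to each of $d$ points of $Z$, and the remaining mass to another point. Each of the $d$ points occurs in the sample with probability at most $1/8$.

For Part 2, let all labels be $+1$. By Markov's inequality, with probability at least $3/4$, at least half of the $d$ points are unseen. Some network in $\mathcal F_L$ equals $\gamma$ on the sample and $-\gamma$ on the rest of $Z$. Its GE is at least $d/(16m)$.

For Part 3, label $Z$ uniformly at random. Every labeling is realized with margin $\gamma$. Any algorithm errs on an unseen point with probability $1/2$, so its average error is at least $7d/(128m)$. Some fixed labeling attains at least this average. ∎
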